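# A direct proof of facet generation for supermodular composite relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of a theorem of He and Tawarmalani. If the outer-function of a composite function is supermodular and concave-extendable, then a facet of its concave envelope over the estimator polytope $P$, tight at a prescribed point, can be found in $\mathcal O(dn\log d)$ operations. Here $d$ counts the inner-functions and $n$ the estimators of each. The proof uses staircases that may skip grid points. One monotonicity property of slopes shows that each staircase gives a valid inequality over $P$, and one family of boxes gives tightness and the facet property. No triangulation, projection, or lifting theorem is needed. For continuous supermodular outer-functions that are convex in each argument, the same inequalities yield the known integral formula for infinitely many estimators.

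*Key words:* composite relaxations; concave envelopes; supermodularity; facets; greedy algorithm

*MSC subject classification:* Primary: 90C26; secondary: 90C57, 60E15

---

## 1. Introduction

Global solvers for mixed-integer nonlinear programs bound a composite function $\phi(f_1(x),\dots,f_d(x))$ by relaxing the outer-function $\phi$ over a set that describes the inner-functions $f_i$. Factorable programming [10] takes this set to be a box. The composite relaxation of [5] uses a polytope $P$ that also records bounded estimators of each inner-function. The main theorem of [6], Theorem 2 there, shows that this relaxation is tractable when the outer-function is supermodular on, and concave-extendable from, the vertices of a product of simplices $Q\subseteq P$. A facet of the envelope over $P$ that is tight at a given point can then be computed in $\mathcal O(dn\log d)$ operations.

The proof in [6] has two stages. The first finds the envelope over $Q$ by carrying a result on the Lovász extension [13, Corollary 3.4] through a lattice isomorphism. The second shows that, under a tie-breaking rule, the inequality found stays facet-defining over a certain face of $Q$. It then projects that face and lifts the inequality to $P$, using Proposition 5, Lemma 8, and Corollary 2 of [5]. The closest later work we know is [7], which simplifies the first stage by a telescoping expansion. Its envelope formula, Proposition 2.4, concerns $Q$ and is stated for functions supermodular on a whole box. The passage to $P$ is again quoted from [5].

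Here, we remove the second stage and prove the theorem under its original hypotheses. First, we let a staircase cross several grid intervals in one move. Second, we note that slopes of $\phi$ along the grid are monotone. This fact bounds the telescoping sum and also fixes the signs of the coefficients, so every staircase inequality is valid on all of $P$. Third, we exhibit boxes in $P$ on which the inequality is an equation. They contain enough affinely independent points to give a facet. For a greedily chosen staircase, their convex hull also contains the given point, however ties are broken. The whole proof consists of Lemmas 1–3 and Theorem 1, and it invokes no earlier convexification result. Section 4 is a supplement that recovers the limiting relaxation of [6, Theorem 7].

Several ingredients are borrowed. The planar hulls and the merge in Algorithm 1 come from [5, 6], and the inequalities are those of [6] for a subset of the estimators (compare Proposition 5 there). Telescoping along a staircase is used in [7], where Example 2.1 also exploits the signs of the coefficients for a bilinear term. Pairing such a sum with sorted weights is the greedy argument of Edmonds [2] and Lovász [9]; see [12, 1] for products of chains. Monotonicity of slopes is a familiar feature of directionally convex functions, the class studied in [11]. Our contribution is the direct argument over $P$.

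**Notation:** Vectors and matrices are compared entrywise, and $\wedge$ and $\vee$ are the entrywise minimum and maximum. The envelope $\operatorname{conc}_D(g)$ is the least concave majorant of $g$ on $D$. Its facets are those of its hypograph $\{(u,\mu)\mid u\in D,\ \mu\le\operatorname{conc}_D(g)(u)\}$. A valid inequality $\mu\le\ell(u)$ is *tight* at $\bar u$ if $\ell(\bar u)=\operatorname{conc}_D(g)(\bar u)$. An *operation* is an arithmetic step, a comparison, or an evaluation of $\phi$. We read $\log d$ as $1$ when $d=1$.

## 2. Problem setup and slopes on the grid

### 2.1. The estimator polytope

Let $d,n\ge1$ and, for $i=1,\dots,d$, fix bounds $a_{i0}<\dots<a_{in}$. They define a box and a grid,

$$B:=\prod_{i=1}^d[a_{i0},a_{in}],\qquad G:=\prod_{i=1}^d\{a_{i0},\dots,a_{in}\}.$$

The polytope of [5] is

$$P:=\bigl\{u\in\mathbb R^{d\times(n+1)}\bigm| a_{i0}\le u_{ij}\le\min\{u_{in},a_{ij}\}\ \text{ for } 1\le i\le d,\ 0\le j\le n\bigr\}.$$

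The entry $u_{in}$ models the $i$th inner-function, and $u_{ij}$ models an underestimator of it that never exceeds $a_{ij}$. Since $u_{i0}=a_{i0}$ on $P$, we have $\dim P\le dn$. Write $u_{\cdot n}:=(u_{1n},\dots,u_{dn})$ and, for $\phi:B\to\mathbb R$, put $\bar\phi(u):=\phi(u_{\cdot n})$.

For $f\in B$, the largest point of $P$ with last column $f$ is $v(f)$, where

$$v(f)_{ij}:=\min\{f_i,a_{ij}\}.$$

Let $Q:=\operatorname{conv}\{v(y)\mid y\in G\}$. Row $i$ of $v(y)$ depends only on $y_i$, and its $n+1$ possible values are affinely independent. Thus $Q$ is a product of $d$ simplices, with vertices $v(y)$ for $y\in G$. Row $i$ of $v(f)$ is affine in $f_i$ between consecutive bounds, so $v(f)\in Q$ for every $f\in B$.

### 2.2. Supermodularity and monotone slopes

Through the end of Section 3, we make exactly the assumptions of [6, Theorem 2]. The first is that $\bar\phi$ is *supermodular on* $\operatorname{vert}(Q)$. Since $v$ preserves $\wedge$ and $\vee$, this reads

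$$\phi(y)+\phi(y')\le\phi(y\wedge y')+\phi(y\vee y')\qquad\text{for } y,y'\in G. \tag{S}$$

The second is that $\bar\phi$ is *concave-extendable from* $\operatorname{vert}(Q)$, meaning that its envelope over $Q$ equals that of its restriction to the vertices. Equivalently, each $s\in Q$ admits convex multipliers $\gamma$ with

$$s=\sum_{y\in G}\gamma_y\,v(y)\qquad\text{and}\qquad\bar\phi(s)\le\sum_{y\in G}\gamma_y\,\phi(y). \tag{E}$$

A *move in direction $i$* is a pair $(b,c)$ of grid points that differ only in coordinate $i$, with $b_i<c_i$. Its *slope* is

$$\sigma(b,c):=\frac{\phi(c)-\phi(b)}{c_i-b_i}.$$

**Lemma 1.** *Assume (S) and (E). If $(b,c)$ and $(b',c')$ are moves in the same direction with $b\le b'$ and $c\le c'$, then $\sigma(b,c)\le\sigma(b',c')$.*

*Proof.* For any move $(y,y')$, the segment from $v(y)$ to $v(y')$ is an edge of $Q$, because it is the product of an edge of one simplex with vertices of the others. Its points have only one representation as a convex combination of vertices. Hence (E) gives

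$$\phi\bigl((1-t)y+ty'\bigr)\le(1-t)\phi(y)+t\phi(y')\qquad\text{for } t\in[0,1].$$

So the restriction of $\phi$ to the grid points of any axis-parallel line is convex.

Let $i$ be the common direction. Obtain $\tilde b,\tilde c$ from $b,c$ by replacing every coordinate except the $i$th with that of $b'$. Then

$$\sigma(b,c)\le\sigma(\tilde b,\tilde c)\le\sigma(\tilde b,c')\le\sigma(b',c'),$$

where the first inequality follows from (S), since $c\wedge\tilde b=b$ and $c\vee\tilde b=\tilde c$. The other two follow from convexity on the line containing $\tilde b,\tilde c,b',c'$. $\square$

## 3. On facets for finitely many estimators

Section 3.1 attaches an inequality to each staircase. Section 3.2 selects the staircase suited to a given point.

### 3.1. Staircase inequalities with long moves

A *staircase* is a sequence $\pi=(p^0,\dots,p^N)$, running from the least point of $G$ to the greatest, in which each $(p^{k-1},p^k)$ is a move. Moves may have any length, so $N\le dn$. We call a pair $(i,j)$ *visited* if $p^k_i=a_{ij}$ for some $k$, and *skipped* otherwise. The pairs $(i,0)$ and $(i,n)$ are always visited. Each move visits one new pair, so exactly $dn-N$ pairs are skipped.

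Suppose that move $k$ takes coordinate $i_k$ from $a_{i_kl_k}$ to $a_{i_kr_k}$. Define

$$\sigma_k:=\sigma(p^{k-1},p^k),\qquad z_k(u):=\frac{u_{i_kr_k}-u_{i_kl_k}}{a_{i_kr_k}-a_{i_kl_k}},$$

and set $z_0:=1$ and $z_{N+1}:=0$. The affine function of the staircase is

$$\ell_\pi(u):=\phi(p^0)+\sum_{k=1}^N\sigma_k\,(u_{i_kr_k}-u_{i_kl_k})=\sum_{k=0}^N\bigl(z_k(u)-z_{k+1}(u)\bigr)\phi(p^k), \tag{1}$$

where the second form follows by summation by parts.

**Lemma 2.** *Assume (S) and (E). For every staircase $\pi$, the coefficient of $u_{ij}$ in $\ell_\pi$ is nonpositive when $0<j<n$, and $\bar\phi\le\ell_\pi$ on $P$.*

*Proof.* Let $0<j<n$. If $(i,j)$ is skipped, its coefficient is zero. Otherwise, one move $k$ in direction $i$ ends at $a_{ij}$, and a later move $k'$ in that direction starts there. The coefficient is then $\sigma_k-\sigma_{k'}$, which is nonpositive by Lemma 1.

Now fix $y\in G$ and put $y^k:=y\wedge p^k$, so that $y^0=p^0$ and $y^N=y$. From $y^{k-1}$ to $y^k$, only coordinate $i_k$ can change, and it grows by $\delta_k:=v(y)_{i_kr_k}-v(y)_{i_kl_k}\ge0$. If $\delta_k>0$, Lemma 1 gives $\sigma(y^{k-1},y^k)\le\sigma_k$. Therefore

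$$\phi(y)=\phi(p^0)+\sum_{k=1}^N\bigl(\phi(y^k)-\phi(y^{k-1})\bigr)\le\phi(p^0)+\sum_{k=1}^N\sigma_k\delta_k=\ell_\pi\bigl(v(y)\bigr).$$

Thus $\bar\phi\le\ell_\pi$ on $\operatorname{vert}(Q)$ and, by (E), on $Q$. Finally, for $u\in P$ and $f:=u_{\cdot n}$,

$$\bar\phi(u)=\bar\phi\bigl(v(f)\bigr)\le\ell_\pi\bigl(v(f)\bigr)\le\ell_\pi(u),$$

where the first inequality holds because $v(f)\in Q$. The second follows from the signs of the coefficients, because $u\le v(f)$ with equality in columns $0$ and $n$. $\square$

Neither $\ell_\pi$ nor $\bar\phi$ depends on the skipped entries. This suggests the boxes

$$C_k:=\left\{u\ \middle|\ \begin{array}{ll}u_{ij}=v(p^k)_{ij}&\text{if }(i,j)\text{ is visited},\\[2pt] a_{i0}\le u_{ij}\le v(p^k)_{ij}&\text{if }(i,j)\text{ is skipped}\end{array}\right\},\qquad k=0,\dots,N.$$

Each $z_m$ involves only visited entries. Also, $p^k_{i_m}\ge a_{i_mr_m}$ for $m\le k$, and $p^k_{i_m}\le a_{i_ml_m}$ for $m>k$. Hence, for $u\in C_k$,

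$$z_m(u)=1\quad\text{if } m\le k,\qquad z_m(u)=0\quad\text{if } m>k. \tag{2}$$

**Lemma 3.** *Each $C_k$ lies in $P$, and $\ell_\pi=\bar\phi$ on $C_k$. The union of these boxes contains $dn+1$ affinely independent points.*

*Proof.* A point $u\in C_k$ has last column $p^k$ and satisfies $a_{i0}\le u_{ij}\le v(p^k)_{ij}$, so it lies in $P$. By (1) and (2), $\ell_\pi(u)=\phi(p^k)=\bar\phi(u)$.

By (2), the $N+1$ points $v(p^k)$ have affinely independent images under the linear map $(z_1,\dots,z_N)$. Each skipped pair $(i,j)$ gives another point of $C_N$: lower that entry of $v(p^N)$ from $a_{ij}$ to $a_{i0}$. These $dn-N$ displacements are linearly independent and lie in the kernel of the same map. So all $dn+1$ points are affinely independent. $\square$

### 3.2. Tractable facet generation

---

**Algorithm 1.** Facet generation at a point $\bar u\in P$

1. For each $i$, compute the upper hull of the planar points $(a_{ij},\bar u_{ij})$, $j=0,\dots,n$. List its edges from left to right, so that their slopes decrease.
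2. Merge the $d$ lists in nonincreasing order of slope, breaking ties arbitrarily.
3. Read the merged list as a staircase $\pi$: an edge of hull $i$ over $[a_{il},a_{ir}]$ moves coordinate $i$ from $a_{il}$ to $a_{ir}$. Return $\mu\le\ell_\pi(u)$.

---

The last sentence of the next result is Theorem 2 of [6].

**Theorem 1.** *Let $\bar\phi$ be supermodular on $\operatorname{vert}(Q)$ and concave-extendable from $\operatorname{vert}(Q)$. Then $\operatorname{conc}_P(\bar\phi)=\min_\pi\ell_\pi$ on $P$, where $\pi$ ranges over all staircases, and every inequality $\mu\le\ell_\pi(u)$ defines a facet of this envelope. For each $\bar u\in P$, Algorithm 1 finds, in $\mathcal O(dn\log d)$ operations, a facet-defining inequality that is tight at $\bar u$.*

*Proof.* By Lemma 2, $\operatorname{conc}_P(\bar\phi)\le\ell_\pi$ for every staircase.

We first prove tightness. Let $\pi$ be the staircase built from $\bar u$. Its visited pairs index the vertices of the hulls, and $z_k(\bar u)$ is the slope of the $k$th merged edge. The first slope of each hull is at most $1$, because $\bar u_{i0}=a_{i0}$ and $\bar u_{ij}\le a_{ij}$. The last is at least $0$, because $\bar u_{ij}\le\bar u_{in}$. Thus

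$$\lambda_k:=z_k(\bar u)-z_{k+1}(\bar u),\qquad k=0,\dots,N,$$

are nonnegative and sum to one. Put $s:=\sum_k\lambda_kv(p^k)$. By (2),

$$z_m(s)=\sum_{k\ge m}\lambda_k=z_m(\bar u)\qquad\text{for } m=1,\dots,N.$$

So $s$ and $\bar u$ have the same increments between consecutive visited entries of each row. They agree in column $0$, and hence at every visited pair.

It follows that the concave function $t\mapsto\sum_k\lambda_k\min\{p^k_i,t\}$, whose value at $a_{ij}$ is $s_{ij}$, passes through all vertices of hull $i$. It therefore lies on or above that hull, which gives $\bar u_{ij}\le s_{ij}$ at the skipped pairs.

The Minkowski combination $\sum_k\lambda_kC_k$ is the box with side $\{s_{ij}\}$ at visited pairs and $[a_{i0},s_{ij}]$ at skipped pairs. We have just shown that it contains $\bar u$. Write $\bar u=\sum_k\lambda_kw^k$ with $w^k\in C_k$. Then

$$\operatorname{conc}_P(\bar\phi)(\bar u)\ge\sum_k\lambda_k\bar\phi(w^k)=\sum_k\lambda_k\ell_\pi(w^k)=\ell_\pi(\bar u)\ge\operatorname{conc}_P(\bar\phi)(\bar u), \tag{3}$$

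where the first inequality holds by concavity and the first equality by Lemma 3. This proves tightness and, since $\bar u$ was arbitrary, the formula for the envelope.

Consequently, the hypograph is a polyhedron of dimension at most $dn+1$. For any staircase $\pi$, the face defined by $\mu\le\ell_\pi(u)$ is proper, because $\mu$ can be decreased freely. By Lemma 3, this face has dimension at least $dn$. It is therefore a facet.

Last, we count operations. The abscissas in Step 1 are already sorted, so a stack scan [4] finds each hull in $\mathcal O(n)$ operations. Step 2 merges at most $dn$ edges using a heap of size $d$, at cost $\mathcal O(dn\log d)$. Step 3 updates one coordinate and two coefficients per move and evaluates $\phi$ at $N+1$ points, at cost $\mathcal O(dn)$. $\square$

The next example shows why long moves are needed.

**Example 1.** Let $\phi(f)=f_1^2f_2$ and $G=\{0,1,2\}^2$, and let $\bar u$ have rows $(0,\frac14,1)$ and $(0,\frac34,1)$. The first hull has one edge, of slope $\frac12$. The second has slopes $\frac34$ and $\frac14$. Algorithm 1 produces the staircase $(0,0),(0,1),(2,1),(2,2)$ and, as $u_{10}=u_{20}=0$, the facet

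$$\mu\le2u_{12}+4(u_{22}-u_{21}).$$

Its right-hand side equals $3$ at $\bar u$. The best of the six staircases that skip no pair gives only $\frac72$. $\square$

### 3.3. Simultaneous convexification

The same decomposition gives the hull identity in [6, Corollary 7].

**Corollary 1.** *If each component of $\theta:B\to\mathbb R^\kappa$ satisfies (S) and (E), then*

$$\operatorname{conv}\bigl\{(u,\mu)\bigm| u\in P,\ \mu\le\theta(u_{\cdot n})\bigr\}=\bigl\{(u,\mu)\bigm| u\in P,\ \mu_t\le\operatorname{conc}_P(\bar\theta_t)(u),\ t=1,\dots,\kappa\bigr\}.$$

*Proof.* The right side is convex, so it contains the left. Conversely, take $(\bar u,\mu)$ in the right side. The weights $\lambda_k$ and points $w^k$ in (3) do not depend on the outer-function. Hence $\varepsilon:=\sum_k\lambda_k\theta(w^k_{\cdot n})-\mu$ is nonnegative, and $(\bar u,\mu)=\sum_k\lambda_k\bigl(w^k,\theta(w^k_{\cdot n})-\varepsilon\bigr)$. $\square$

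## 4. The limit of infinitely many estimators

In this section, $\phi:[0,1]^d\to\mathbb R$ is continuous and convex in each argument. Applying Jensen's inequality one coordinate at a time gives

$$\phi(\mathbb E A)\le\mathbb E\,\phi(A)\quad\text{if } A\in[0,1]^d\text{ has independent coordinates}. \tag{4}$$

For any grid, each point of $Q$ equals $\mathbb E\,v(A)$ for some grid-valued $A$ with independent coordinates. Thus (4) implies (E).

Let $\mathcal F$ be the set of distribution functions of random variables in $[0,1]$. For $F\in\mathcal F$, $a\in[0,1]$, and $t\in(0,1]$, define

$$E_F(a):=\int\min\{y,a\}\,\mathrm dF(y)=\int_0^a\bigl(1-F(y)\bigr)\mathrm dy,\qquad F^{-1}(t):=\min\{y\mid F(y)\ge t\}.$$

For $S\in\mathcal F^d$, put

$$I(S):=\int_0^1\phi\bigl(S_1^{-1}(t),\dots,S_d^{-1}(t)\bigr)\,\mathrm dt.$$

The following comparison is classical. In [6], it is obtained from the theorems of Lorentz and Tchen [8, 14] and of Fan and Lorentz [3]. We deduce it from Lemma 2.

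**Proposition 1.** *Let $\phi$ be continuous, supermodular, and convex in each argument on $[0,1]^d$. Let $S,F\in\mathcal F^d$ satisfy $E_{S_i}\le E_{F_i}$ for all $i$. Suppose that either $E_{S_i}(1)=E_{F_i}(1)$ for all $i$, or $\phi$ is nonincreasing. Then $\mathbb E\,\phi(Y)\le I(S)$ for every random vector $Y$ with marginals $F_1,\dots,F_d$.*

*Proof.* Take $a_{ij}=j/n$ and $\bar u_{ij}=E_{S_i}(j/n)$. The number $\zeta_{ij}:=n(\bar u_{ij}-\bar u_{i,j-1})$ is the average of $1-S_i$ over $[(j-1)/n,j/n]$. It lies in $[0,1]$ and is nonincreasing in $j$. Merging these $d$ lists in nonincreasing order gives a staircase $\pi$ that skips no pair. Put $q_i(t):=\frac1n\bigl|\{j\mid\zeta_{ij}>1-t\}\bigr|$. Then

$$\mathbb E\,\phi(Y)\le\ell_\pi\bigl(\mathbb E\,v(Y)\bigr)\le\ell_\pi(\bar u)=\int_0^1\phi\bigl(q(t)\bigr)\,\mathrm dt,$$

where the first inequality holds by Lemma 2. The second uses $\mathbb E\,v(Y)\ge\bar u$ and the signs in Lemma 2. In column $0$, the two matrices agree. In column $n$, either they agree or the coefficients are slopes of a nonincreasing function and hence nonpositive. The equality follows from (1), because $q(t)=p^k$ when $z_{k+1}(\bar u)\le1-t<z_k(\bar u)$.

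The condition $\zeta_{ij}>1-t$ holds if $j/n\le S_i^{-1}(t)$ and fails if $(j-1)/n\ge S_i^{-1}(t)$. Hence $|q_i(t)-S_i^{-1}(t)|\le1/n$. By uniform continuity of $\phi$, the integral tends to $I(S)$ as $n\to\infty$. $\square$

Now let $f:X\subseteq\mathbb R^m\to[0,1]^d$, and let $W\subseteq\mathbb R^m\times[0,1]^d$ contain its graph. For each $w=(x,f)\in W$, suppose that the estimator $s_i(w,a)$ is concave in $a\in\mathbb R$, equals $a$ for $a\le0$, and equals $f_i$ for $a\ge1$. Let $S_i^w$ be one minus its right derivative in $a$. This function is nondecreasing and right-continuous, and it equals $0$ below $0$ and $1$ from $1$ onward. So $S_i^w\in\mathcal F$, and integration gives $E_{S_i^w}=s_i(w,\cdot)$ on $[0,1]$. In particular, $S_i^w$ has mean $f_i$.

With $\hat\phi(F):=\sup\{\mathbb E\,\phi(Y)\mid Y_i\sim F_i\text{ for all }i\}$, the limiting relaxation of [6] is

$$R:=\bigl\{(w,\mu,F)\in W\times\mathbb R\times\mathcal F^d\bigm|\mu\le\hat\phi(F),\ \ s_i(w,\cdot)\le E_{F_i}\text{ on }[0,1]\text{ and }f_i=E_{F_i}(1)\text{ for all } i\bigr\}.$$

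**Theorem 2 (Theorem 7 in [6]).** *Let $\phi$ be continuous and convex in each argument, and let $W$ and $s_i$ be as above.*

1. *The projection of $R$ to $(x,\mu)$ contains the hypograph of $\phi\circ f$. If $W$ and all $s_i(\cdot,a)$ are convex, so is $R$.*
2. *If $\phi$ is supermodular, the projection of $R$ to $(w,\mu)$ is $\{(w,\mu)\mid w\in W,\ \mu\le I(S^w)\}$.*
3. *If $\phi$ is supermodular and nonincreasing, and $X$ and all maps $x\mapsto s_i(x,f(x),a)$ are convex, then $\{(x,\mu)\mid x\in X,\ \mu\le I(S^{(x,f(x))})\}$ is convex and contains the hypograph of $\phi\circ f$.*

*Proof.* By (4), $\phi(f)\le\hat\phi(S^w)$, so choosing $F=S^w$ gives the containment in Part 1. The functional $\hat\phi$ is concave, because mixing joint distributions mixes their marginals. Also, $E_{F_i}(a)$ is affine in $F_i$. This gives the convexity claim.

For Part 2, Proposition 1 shows that $\hat\phi(F)\le I(S^w)$ whenever $(w,\mu,F)\in R$. Conversely, if $U$ is uniform on $(0,1)$, the vector $\bigl((S_i^w)^{-1}(U)\bigr)_{i=1}^d$ has marginals $S^w$. Hence $\hat\phi(S^w)\ge I(S^w)$, and $F=S^w$ attains the bound.

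For Part 3, substitute $w=(x,f(x))$ with $x\in X$ in the definition of $R$, and drop the equations $f_i=E_{F_i}(1)$. The resulting set of triples $(x,\mu,F)$ is convex. The argument for Part 2, using the nonincreasing case of Proposition 1, shows that it projects onto the stated set. That set contains the hypograph by Parts 1 and 2. $\square$

## 5. Conclusions

For supermodular, concave-extendable outer-functions, we proved the facet-generation theorem of [6] directly over $P$. Allowing long moves in a staircase makes the reduction to faces and projections of $Q$ unnecessary. Validity comes from monotone slopes, while tightness and dimension come from the boxes $C_k$. The simultaneous hull follows from the same decomposition. For continuous supermodular outer-functions that are convex in each argument, refining the grid gives the integral formula for the limiting relaxation.
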